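# An Amdahl's Law for Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A synchronization in local SGD lowers the nodes' mean squared distance to the optimum by exactly their disagreement. We ask how much gradient noise a given number of synchronizations can remove in this way, and when they should take place. For smooth convex objectives and a constant stepsize γ, the answer is an Amdahl's law: in the worst case, M nodes behave like one node with variance σ²(1 − π + π/M). We find the best achievable π, with upper and lower bounds that match in the leading constant. The lower bound covers every synchronization rule, including adaptive and randomized ones.

The optimal rule changes at a critical period K ≈ 2M/((M − 1)γL). For average periods H ≤ K + 1, periodic averaging is optimal and π is a harmonic sum. For longer periods it is better to wait and then flip coins. This gives π of order $\sqrt{K/H}$, whereas periodic averaging gives $O((K/H)\log(1+H/K))$. As a consequence, we obtain the sharp constant in the $M^{3/2}T^{1/2}$ communication complexity of local SGD.

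## 1 Introduction

Consider the problem $\min_{x\in\mathbb R^d}f(x)$, solved by $M\ge2$ nodes with access to the same stochastic gradient oracle $g$. If the nodes average their iterates after every step, the variance of the noise is divided by $M$. Local SGD (Algorithm 1) averages less often and tries to keep most of this gain.

> **Algorithm 1** Local SGD
>
> **Input:** stepsize $\gamma$, common starting point $x_0^m=x_0$, a synchronization rule.
>
> For $t=0,\dots,T-1$:
> 1. Each node draws a sample $\xi_t^m$ and sets $x_{t+1}^m=x_t^m-\gamma g(x_t^m,\xi_t^m)$.
> 2. If the rule calls for it, every $x_{t+1}^m$ is replaced by $\frac1M\sum_i x_{t+1}^i$.

**Disagreement as a cost.** Write
$$\hat x_t=\frac1M\sum_m x_t^m,\qquad V_t=\frac1M\sum_m\|x_t^m-\hat x_t\|^2 .$$
Khaled, Mishchenko and Richtárik [5] proved that $\mathbb EV_t\le H\gamma^2\sigma^2$ when rounds last at most $H$ steps. They obtained their communication bounds by charging $V_t$ as an error term.

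**Disagreement as a gain.** The same quantity satisfies
$$\frac1M\sum_m\|x_t^m-x_*\|^2=\|\hat x_t-x_*\|^2+V_t. \tag{1}$$
So $V_t$ is also what a synchronization removes. A round injects up to $H\gamma^2\sigma^2$ of noise, and the part still visible as disagreement at the end of the round disappears. The harm comes from the *slack* in the bound of [5]: curvature can pull the nodes together and turn their disagreement into a common bias, which averaging cannot remove.

This suggests a game. The objective converts disagreement into bias, and the algorithm tries to synchronize before that happens. What is the value of this game, and is it best played by synchronizing at regular intervals?

## 2 Contributions

For periodic averaging on convex functions, the rate of local SGD is known up to constant factors. The upper bounds come from the line of work [10, 5, 14] and the matching lower bound from Glasgow, Yuan and Ma [2]; see [7] for a recent account.

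Other ways of choosing synchronization times include growing rounds [9], adaptive periods [13], triggers based on disagreement [4], and coin flips [6]. Qin, Etesami and Uribe [8] argue for equal rounds in the convex case by minimizing an upper bound. We know of no earlier result that identifies an optimal rule. Doing so requires exact constants (Table 1).

| Synchronization rules | Upper bound | Lower bound of matching order | Sharp constant | Reference |
|---|---|---|---|---|
| gaps at most $H$ | ✓ | ✗ | ✗ | [10], [5] |
| periodic | ✓ | ✓ | ✗ | [14] with [2] |
| fixed, unequal rounds | ✓ | ✗ | ✗ | [9], [8] |
| all | ✓ | ✓ | ✓ | **this work** |

Table 1: Worst-case analyses of local SGD.

Several of our tools have precedents. Vogels, Hendrikx and Jaggi [12] analyze gossip through an effective number of neighbors and a potential that includes a weighted disagreement. Building a hard function from prescribed gradients is standard in performance estimation [11]. Grimmer and Shen [3] recently found the exact last-iterate error of single-node SGD. They too use a fresh noise direction at each step, and their formula weights the noise by the remaining stepsize. The bias that noise induces in local SGD was identified in [14, 2].

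### 2.1 Setting and Contributions

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-strongly convex with $0\le\mu<L$. It has a minimizer $x_*$ with $\|x_0-x_*\|\le D$.

**Assumption 2.** The samples $\xi_t^m$ are i.i.d. For every $x$, $\mathbb Eg(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

The stepsize satisfies $0<\gamma\le1/L$, and the dimension is unrestricted. A *rule* is any measurable choice of synchronization times. It may use the objective, extra randomness and all the samples, even future ones. For an integer $H\ge1$, a rule has *average period* $H$ if it makes at most $T/H$ synchronizations in expectation. Define
$$\beta=1-\frac1M,\qquad K=\frac{2-\gamma L}{\beta\gamma L},\qquad \sigma^2[\pi]=\sigma^2\Big(1-\pi+\frac\pi M\Big)=\sigma^2(1-\beta\pi).$$
The last expression is Amdahl's law [1] with parallel fraction $\pi$. Our results are as follows.

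1. The best worst-case error among rules of average period $H$ is that of one node with variance $\sigma^2[\pi]$. As $\gamma L\to0$ and $H/K\to u\in(0,\infty)$, the fraction $\pi$ tends to
$$\Pi(u)=\begin{cases}\dfrac{\log(1+u)}u,&u\le1,\\[2mm]\dfrac{\sqrt u-1+\log2}u,&u\ge1.\end{cases} \tag{2}$$
2. Periodic averaging is optimal among all rules for $u\le1$, and is not optimal for any $u>1$.
3. For small $\varepsilon$, coming within a factor $1+\varepsilon$ of full synchronization on convex problems takes asymptotically $\frac{\beta^2}{8\varepsilon}\frac{LD}\sigma M^{3/2}T^{1/2}$ synchronizations.

## 3 Convergence Theory

We first bound how fast disagreement can turn into bias. Let $f_\mu(x)=f(x)-f(x_*)-\frac\mu2\|x-x_*\|^2\ge0$ and $q=1-\gamma\mu$.

**Lemma 1.** Let $x^1,\dots,x^M$ be i.i.d. and square integrable, with average $\hat x$ and disagreement $V$. Let $\hat x_+$ and $V_+$ be the same quantities after one local step with fresh samples. For $c\in(0,1]$ and $c'=Kc/(K+c)$,
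$$\mathbb E\big[\|\hat x_+-x_*\|^2+(1-c)V_+\big]\le q^2\,\mathbb E\big[\|\hat x-x_*\|^2+(1-c')V\big]+\gamma^2\sigma^2[c]-2\gamma q f_\mu(\mathbb Ex^1).$$

Iterating backwards from $c=1$ shows that noise injected $i$ steps before a synchronization has parallel fraction $K/(K+i)$.

**The rule $\mathcal R_H$.** If $H\le K+1$, put $r=K$ and $j=H-1$. Otherwise let $r>K$ solve $r(r+1)=HK$, and put $j=\lceil r\rceil$. Each round starts with $j$ steps without communication. After each further step, the nodes synchronize with probability
$$p=\frac K{r(r+1-K)}.$$
For $H\le K+1$ we have $p=1$, so this is periodic averaging. The counter of steps since the last synchronization is initialized from its stationary distribution.

For $H\le K+1$, let
$$\pi_H^-=\pi_H^+=\frac1H\sum_{i=0}^{H-1}\frac K{K+i}.$$
For $H>K+1$, let $\pi_H^-=\frac H{H+1}\Pi(H/K)$ and $\pi_H^+=\min\{1,\Pi(H/K)+3/H\}$. These differ by at most $4/H\le4\gamma L$. In both cases $\pi_H^\pm\to\Pi(u)$ as $K\to\infty$ and $H/K\to u$.

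As in [5], the output in the convex case is $\bar x_T=\frac1T\sum_{t<T}\hat x_t$.

**Theorem 1.** The rule $\mathcal R_H$ has average period $H$. Under Assumptions 1 and 2 it gives
$$\mathbb Ef(\bar x_T)-f(x_*)\le\Big(1+H\sqrt{8\gamma L/T}\Big)^2\Big(\frac{D^2}{2\gamma T}+\frac{\gamma\,\sigma^2[\pi_H^-]}2\Big) \tag{3}$$
and, if $\mu>0$,
$$\mathbb E\|\hat x_T-x_*\|^2\le(1-\gamma\mu)^{2T}D^2+\frac{\gamma\,\sigma^2[\pi_H^-]}{\mu(2-\gamma\mu)}. \tag{4}$$
If $H\le K+1$ and $H$ divides $T$, both bounds also hold for synchronization at times $H,2H,\dots$

No rule does better, and a single instance shows this for all rules at once.

**Theorem 2.** For every $M\ge2$ and $\varepsilon\in(0,1)$ there is $\Lambda=\Lambda(M,\varepsilon)$ with the following property. Let $L,\sigma,D,\gamma,H$ be arbitrary, and put $S=3\max\{K,\sqrt{HK}\}$.

(a) If $T\ge\Lambda S$, there is a convex instance on which every rule of average period $H$ has
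$$\mathbb Ef(\bar x_T)-f(x_*)\ge(1-\varepsilon)\Big(\frac{D^2}{2\gamma T}+\frac{\gamma\,\sigma^2[\pi_H^+]}2\Big).$$

(b) If $\Lambda S\le\frac1{\gamma\mu}\le\frac T\Lambda$, there is a $\mu$-strongly convex instance with $x_0=x_*$ on which every rule of average period $H$ has
$$\frac1T\sum_{t<T}\mathbb E\|\hat x_t-x_*\|^2\ge(1-\varepsilon)\frac{\gamma\,\sigma^2[\pi_H^+]}{2\mu}.$$

The main part of the hard function is the squared distance to a cone. The walls of the cone pull each node towards the others, and because they are tilted, they also push all nodes along its axis. The pull is tuned so that every additional step in a round adds no more to the removed noise than the previous one did. A rule therefore gains nothing by varying its round lengths.

The next result shows that the switch away from periodic averaging in $\mathcal R_H$ is necessary.

**Theorem 3.** For every $u>1$ there is a number
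$$\pi_{\rm per}(u)<\Pi(u),\qquad\text{with}\qquad \pi_{\rm per}(u)\le\frac{2+4\log(1+u/2)}{3u},$$
such that the following holds as $K\to\infty$ and $H/K\to u$. For synchronization every $H$ steps, with any phase, both conclusions of Theorem 2 hold with $S=3(K+H)$ and with $\pi_H^+$ replaced by $\pi_{\rm per}(u)+o(1)$.

Finally, we optimize the stepsize as well.

**Corollary 1.** Fix $M$ and $L,\sigma,D,\omega>0$. Allow $C_T=\omega\frac{LD}\sigma M^{3/2}T^{1/2}$ synchronizations in expectation. Let $\mathcal E_T$ be the infimum, over $\gamma\le1/L$ and over all rules, of the worst-case value of $\mathbb Ef(\bar x_T)-f(x_*)$ on convex instances. Then
$$\lim_{T\to\infty}\frac{\sqrt{MT}}{\sigma D}\,\mathcal E_T=\min_{s>0}\Big\{\frac1{2s}+\frac s2\Big[M-(M-1)\,\Pi\Big(\frac{\beta s}{2\omega M}\Big)\Big]\Big\}. \tag{5}$$
With unlimited communication the limit is $1$. As $\omega\to\infty$, the right side of (5) is $1+\frac{\beta^2}{8\omega}+O(\omega^{-2})$.

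## 4 Numerical Values and Scope

The table evaluates (2) for $M=20$, the number of nodes used in [5]. The entries come from the formula, not from experiments.

| $u=H/K$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| $\Pi(u)$ | 0.995 | 0.953 | 0.693 | 0.286 | 0.097 |
| speedup $\sigma^2/\sigma^2[\Pi]$ | 18.3 | 10.6 | 2.93 | 1.37 | 1.10 |

At $u=100$, periodic averaging has parallel fraction below $0.060$. Beyond the threshold, no rule has a speedup above $1/(1-\log2)\approx3.26$. So whenever a larger worst-case speedup is possible in this limit, periodic averaging is an optimal way to obtain it.

The lower bounds concern plain averaging with a constant stepsize. They use a very large finite dimension and noise whose direction depends on the query point. We make no claim about the constants for Gaussian noise or in a fixed dimension.

# Supplementary Material

## A Basic Facts and Notation

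Put $\alpha=\gamma L\le1$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The definition of $K$ gives
$$K>1,\qquad \beta K=\frac{2-\alpha}\alpha,\qquad \alpha(K+1)\ge1+\frac1\beta. \tag{6}$$
For i.i.d. points, $\mathbb EV=\beta\operatorname{Var}x^1$. By (1),
$$\mathbb E\big[\|\hat x-x_*\|^2+(1-c)V\big]=\mathbb E\|x^1-x_*\|^2-\beta c\operatorname{Var}x^1. \tag{7}$$
The following two facts are standard.

**Proposition 1.** If $F$ is convex and $\alpha$-smooth, then
$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac1{2\alpha}\|\nabla F(x)-\nabla F(y)\|^2 .$$
For $\alpha\le1$ it follows that $x\mapsto x-\nabla F(x)$ is nonexpansive, and that $\|\nabla F(x)\|^2\le\langle\nabla F(x),x-x_*\rangle$ for any minimizer $x_*$.

**Proposition 2.** For a closed convex cone $\mathcal W$, the function $\frac12\operatorname{dist}(\cdot,\mathcal W)^2$ is convex and $1$-smooth. Its gradient at $x$ equals $z$ if $x-z\in\mathcal W$, $\langle z,x-z\rangle=0$, and $\langle z,\cdot\rangle\le0$ on $\mathcal W$.

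## B Proof of Lemma 1

Take $x_*=0$ and write $X=x^1$. The function $f_\mu$ is convex and $(L-\mu)$-smooth, and $L-\mu\le qL$. Hence $F=\gamma f_\mu/q$ is convex and $\alpha$-smooth, with minimum $F(0)=0$. With $Y=\nabla F(X)$ we have $X-\gamma\nabla f(X)=q(X-Y)$.

Two applications of Proposition 1 give
$$\langle Y,X\rangle\ge F(X)+\frac{\|Y\|^2}{2\alpha},\qquad \mathbb EF(X)\ge F(\mathbb EX)+\frac{\operatorname{Var}Y}{2\alpha}.$$
Since $\alpha\le1$ and $\mathbb E\|Y\|^2\ge\operatorname{Var}Y$, these inequalities and (6) yield
$$\mathbb E\|X-Y\|^2\le\mathbb E\|X\|^2-2F(\mathbb EX)-\beta K\operatorname{Var}Y .$$
For all vectors $x,y$ we have $K\|y\|^2+c\|x-y\|^2\ge c'\|x\|^2$. Applying this to the centered variables gives
$$\mathbb E\|X-Y\|^2-\beta c\operatorname{Var}(X-Y)\le\mathbb E\|X\|^2-\beta c'\operatorname{Var}X-2F(\mathbb EX).$$
Multiply by $q^2$. The gradient noise adds the same amount, at most $\gamma^2\sigma^2$, to the second moment and to the variance of the new point. It therefore adds at most $(1-\beta c)\gamma^2\sigma^2$ to the left side. Now use (7). ∎

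## C Two More Lemmas

A *profile* is a sequence $(w_n)_{n\ge0}$. It describes an objective that shrinks a node's deviation by the fraction $\lambda_n=1/w_n$ at step $n$ of a round. Define
$$v_0=0,\quad v_{n+1}=(1-\lambda_n)^2v_n+1,\quad G(n)=v_n+K\sum_{i<n}\lambda_i^2v_i,\quad J(w)=\frac{w^2}{2w-1}.$$
In units of $\gamma^2\sigma^2$, the noise removed by a round of length $n$ will be about $\beta G(n)$. Note that $v_{n+1}=(1-1/J(w_n))v_n+1$.

A profile is *$S$-admissible* if $K+1\le w_n\le S$ for all $n$, and for each $n$ there is $h_n\in\{\frac12,1\}$ with
$$0\le w_n-w_{n+1}\le h_n,\qquad v_n\le\frac2{1+h_n}J(w_n). \tag{8}$$
For such a profile,
$$G(n+1)-G(n)=1-v_n\lambda_n\big(2-(K+1)\lambda_n\big)\le1, \tag{9}$$
so $0\le G(n)\le n$.

**Lemma 2.** Let $r$ be as in $\mathcal R_H$. Put $k=H-1$ if $H\le K+1$, and $k=\lfloor r\rfloor$ otherwise. The profile $w_n=r+1+(k-n)_+$ satisfies $v_n\le J(w_n)$ for all $n$, and it is $S$-admissible for the $S$ of Theorem 2. Its function $G$ is nondecreasing and concave, and $G(H)\le\min\{S,H\pi_H^+\}$.

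*Proof.* In both cases $k\le r$, so $w_0\le2r+1\le S$. For $n\le k$, the recursion gives
$$\frac{v_n}{w_n^2}=\sum_{i=1}^n\frac1{w_i^2}\in\Big[\frac1{w_n}-\frac1{w_0},\ \frac1{w_n-\frac12}-\frac1{w_0-\frac12}\Big]. \tag{10}$$
Hence $v_n/J(w_n)\le2-(2w_n-1)/(w_0-\frac12)\le1$. For $n\ge k$ the profile is constant, so $v_n\le J(w_n)$ persists. This proves admissibility with $h_n=1$. It also shows that $v_n$, and therefore $G$, is nondecreasing.

The map $\lambda\mapsto\lambda(2-(K+1)\lambda)$ increases on $[0,\frac1{K+1}]$. So the increments (9) are nonincreasing, and $G$ is concave.

To evaluate $G(H)$, use the identity
$$\frac{v_{n+1}}{w_n-1}-\frac{v_n}{w_n}+\frac{v_n}{w_n^2}=\frac1{w_n-1}.$$
If $H\le K+1$, summing over $n\le k$ gives $G(H)=\sum_{i<H}\frac K{K+i}$, which is at most $H\le S$.

Otherwise, summing over $n<k$ and using the lower bound in (10) gives
$$\sum_{n<k}\frac{v_n}{w_n^2}=\sum_{i=1}^k\frac1{r+i}-\frac{v_k}{r+1}\le\log2-\frac k{2r+1}.$$
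For $n\ge k$ we have $v_n/w_n^2\le1/(2r+1)$. Since $HK=r(r+1)$,
$$G(H)\le\frac{(r+1)^2}{2r+1}+K\Big(\log2+\frac{H-2k}{2r+1}\Big)=r+1+K\Big(\log2-\frac{2k}{2r+1}\Big).$$
This is at most $S$. As $k>r-1$ and $K\le r\le\sqrt{HK}$, it is also at most
$$\sqrt{HK}+K(\log2-1)+\tfrac52=H\,\Pi(H/K)+\tfrac52 .$$
Together with $G(H)\le H$, this gives $G(H)\le H\pi_H^+$. ∎

The next lemma realizes any admissible profile by a convex function. It is stated for stepsize $1$ and noise variance $1$. We write $N_1,N_2,\dots$ for the lengths of the rounds, including an unfinished last round, so that $\sum_iN_i=T$.

**Lemma 3.** Fix an $S$-admissible profile, a horizon $T$, and numbers
$$D\ge0,\qquad 0<\delta\le\frac1{12M},\qquad \nu=\frac\delta{2S},\qquad R\ge(\delta^3\nu)^{-1/2}.$$
Let $e_0$ be a unit vector, $x_*=Re_0$ and $x_0=(R+D)e_0$. Let $\psi\ge0$ be a convex, $\nu$-smooth function that depends only on $\|x-x_*\|$ and vanishes at $x_*$.

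In some finite dimension there are an $\alpha$-smooth function $F$ and an oracle for it with variance at most $1$, such that $F-\psi$ is convex, nonnegative and zero at $x_*$. Moreover, there is an event of probability at least $1-\delta$ on which the following hold for every choice of synchronization times.

(i) All nodes have the same norm and the same coordinate $b(t)=\langle x_t^m,e_0\rangle\ge R$. Also $\|x_t^m\|\le(1+\delta)b(t)$.

(ii) $\|x_{t+1}^m-x_*\|^2\le\|x_t^m-x_*\|^2-\langle\nabla\psi(x_t^m),x_t^m-x_*\rangle+1$.

(iii) $\|x_T^m\|^2+2\sum_{t<T}\langle\nabla\psi(x_t^m),x_t^m\rangle\ge D^2+(1-6\delta)T-\beta\sum_iG(N_i)$.

*Proof.* We prescribe a gradient at every point that any rule can reach. We then show that one convex function has all these gradients.

**Step 1: the reachable points.** Write $x=be_0+y$ with $y\perp e_0$, and let $\tau=(\|y\|-\delta b)_+$. Define
$$\chi(x)=\frac{\nu(1+\delta^2)}2\operatorname{dist}\big(x,\{\|y\|\le\delta b\}\big)^2 .$$
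This function is convex and $2\nu$-smooth, and it equals $\nu\tau^2/2$ when $b>0$. Its role is to keep the iterates near the axis. For $b>0$,
$$\nabla\psi(x)=\eta_1(x-x_*),\qquad \nabla\chi(x)=-\nu\delta\tau e_0+\eta_2y,\qquad \eta_2\|y\|=\nu\tau,$$
where $\eta_1,\eta_2\in[0,\nu]$ depend only on $b$ and $\|y\|$.

Put $\eta=\eta_1+\eta_2$, $a=(1-\delta)\alpha$ and $\zeta_n=\lambda_n/\alpha$. By the choice of $\nu$ and by (6),
$$\eta\le2\nu\le\delta\lambda_n,\qquad \lambda_n\le\zeta_n\le\frac\beta{1+\beta}<\frac12 .$$

We define *states* recursively up to time $T$. Each state has an *anchor*, the point at which its round began, and an *age* $n$. An anchor is a state of age $0$ over itself, and the first anchor is $x_0$. A state of age $n$ over the anchor $b_0e_0+y_0$ has the form
$$x=b_ne_0+\rho_ny_0+Y,\qquad Y\perp e_0,y_0,\qquad\|Y\|^2=U_n,$$
with $\rho_0=1$ and $U_0=0$. The scalars depend only on the anchor and on $n$.

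Let $\phi_n=\zeta_n(1-\zeta_n)U_n$, and let $B_n\ge b_n$ solve $B_n(B_n-b_n)=\phi_n$. Put
$$z(x)=\zeta_nY-(B_n-b_n)e_0,\qquad P(x)=x-z(x).$$
The choice of $B_n$ gives $\langle z(x),P(x)\rangle=0$.

Fix an integer $I\ge TM^2/\delta$. For each state $x$ before time $T$, introduce new orthonormal basis vectors $e_{x,1},\dots,e_{x,I}$. The *children* of $x$ are
$$x-\nabla\psi(x)-\nabla\chi(x)-az(x)\pm e_{x,i},\qquad i\le I .$$
They are states of age $n+1$, with $\rho_{n+1}=(1-\eta)\rho_n$ and
$$b_{n+1}=b_n-\eta_1(b_n-R)+\nu\delta\tau+a(B_n-b_n),\qquad Y_+=\theta_nY\pm e_{x,i}. \tag{11}$$
Here $\theta_n=1-\eta-(1-\delta)\lambda_n$, so
$$1-\lambda_n\le\theta_n\le1-(1-\delta)\lambda_n,\qquad U_{n+1}=\theta_n^2U_n+1 .$$

Finally, take $M$ states of the same age $n\ge1$ over one anchor, whose first steps used distinct indices $i$. Their vectors $Y$ are orthogonal. We declare their average to be a new anchor.

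Distinct states are distinct points, because the most recently introduced basis vectors in a state, with their signs, determine its whole history.

**Step 2: estimates.** By (11), $b_n\ge R$ and $b_{n+1}\ge(1-\eta_1)b_n$.

Before the noise is added, a step leaves the component orthogonal to $e_0$ with norm at most $(1-\eta)\|y\|=(1-\eta_1)\|y\|-\nu\tau$. If the child has $\tau_+>0$, its orthogonal component has norm above $\delta R$, so the noise raised that norm by at most $1/(\delta R)$. Hence $\tau_+\le(1-\nu)\tau+1/(\delta R)$. Averaging does not increase $\tau$. So at every state,
$$\tau\le\frac1{\nu\delta R}\le\delta^2R,\qquad \langle\nabla\chi(x),x\rangle=\nu\tau^2\le\delta,\qquad\|x\|\le(1+\delta)b. \tag{12}$$

By convexity of the square, $\theta_n^2\le(1-\delta)(1-\lambda_n)^2+\delta$. With (8), this gives $\theta_n^2v_n\le(1-\lambda_n)^2v_n+\frac43\delta$. Also (8) gives $\lambda_nv_n\le\frac89$. By induction,
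$$U_n\le\frac{v_n}{1-2\delta},\qquad\text{and hence}\qquad \lambda_nU_n\le1,\qquad U_n\le S\le\delta R^2. \tag{13}$$

Each of the last two terms in the formula for $b_{n+1}$ is now at most $1/R\le\delta^3\nu R$. Thus $|b_{n+1}-b_n|\le\nu b_n$. Moreover $|U_{n+1}-U_n|\le1$ and
$$0\le\zeta_{n+1}-\zeta_n\le h_n\lambda_n\zeta_{n+1}, \tag{14}$$
so $|\phi_{n+1}-\phi_n|\le1$.

The function $B=\frac12(b+\sqrt{b^2+4\phi})$ satisfies $0\le b\,\partial_b\log B\le1$ and $0\le\partial_\phi\log B\le R^{-2}\le\delta^3\nu$. Therefore
$$|B_{n+1}/B_n-1|\le2\nu\le\delta\lambda_n. \tag{15}$$

Put $s_n=(1-\zeta_n)/B_n$. We claim that
$$\theta_ns_{n+1}\le s_n,\qquad \theta_ns_nU_n\le s_{n+1}U_{n+1}. \tag{16}$$
The first inequality follows from (14), (15) and $\theta_n\le1-\delta\lambda_n$. The second is trivial for $n=0$. For $n\ge1$, (14), (15) and $\zeta_{n+1}/(1-\zeta_{n+1})\le\beta$ give
$$\frac{s_n}{s_{n+1}}\le(1+\beta h_n\lambda_n)(1+\delta\lambda_n)\le1+(\beta h_n+2\delta)\lambda_n .$$
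On the other hand, (8), (13) and $\theta_n\le1-\lambda_n/2$ give
$$\frac{U_{n+1}}{\theta_nU_n}=\theta_n+\frac1{\theta_nU_n}\ge1-\lambda_n+(1-2\delta)(1+h_n)\lambda_n\ge1+(h_n-4\delta)\lambda_n .$$
The claim follows because $6\delta\le h_n/M$.

Define
$$\Gamma_{n,n'}=U_{\min(n,n')}\prod_{\min(n,n')\le i<\max(n,n')}\theta_i .$$
Iterating (16) yields
$$s_{n'}\Gamma_{n,n'}\le s_nU_n\quad\text{for all }n,n'. \tag{17}$$

**Step 3: the function.** Let
$$\mathcal W=\{x':\langle z(x),x'\rangle\le0\text{ for all states }x\}.$$
We show that $P(x')\in\mathcal W$ for every state $x'$. Fix a state $x$ of age $n$, with vector $Y$. Since $B_n-b_n=\zeta_ns_nU_n$, we must prove
$$\frac{\langle Y,P(x')\rangle}{\langle e_0,P(x')\rangle}\le s_nU_n. \tag{18}$$
There are four cases.

- *The state $x'$ has age $n'$ over the same anchor as $x$.* Let $Y'$ be its vector. The product $\langle Y,Y'\rangle$ is largest when one history extends the other, and then it equals $\Gamma_{n,n'}$. So (17) gives (18).
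- *The state $x'$ is an anchor formed from states of age $n'$ over the anchor of $x$.* Then $P(x')=x'$, and at most one of the $M$ averaged states shares its first index with $x$. The ratio is therefore at most $\Gamma_{n,n'}/(Mb_{n'})$. This is at most $s_{n'}\Gamma_{n,n'}$, because
$$M(1-\zeta_{n'})\ge\frac M{1+\beta}\ge\frac43\ge\frac{B_{n'}}{b_{n'}}.$$
- *The state $x'$ descends from such an anchor.* Each later step multiplies $\langle Y,\cdot\rangle$ by $1-\eta$, and multiplies $b$ by at least $1-\eta$. Averaging changes neither. Passing from $x'$ to $P(x')$ keeps the numerator and does not decrease the denominator. So (18) persists.
- *Any other state.* The numerator is zero.

Now define
$$F=\psi+\chi+\frac a2\operatorname{dist}(\cdot,\mathcal W)^2 .$$
Its smoothness constant is at most $3\nu+a\le\alpha$, since $\alpha S\ge2$ by (6). The point $x_*$ lies in both cones, so $F(x_*)=0$. By Proposition 2, $\nabla F=\nabla\psi+\nabla\chi+az$ at every state.

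A sample consists of a uniform sign and a uniform index $i\le I$. The oracle returns $\nabla F(x)\pm e_{x,i}$ at states before time $T$, and $\nabla F(x)$ elsewhere. With probability at least $1-\delta$, the $M$ indices drawn at each time are distinct. On this event all iterates are states, whatever the synchronization times. Together with (12), this proves (i).

**Step 4: accounting.** The noise is a unit vector orthogonal to the rest of the step and to $x_*$. By Proposition 1, a step changes $\|x-x_*\|^2$ by at most
$$1-\langle\nabla F(x),x-x_*\rangle\le1-\langle\nabla\psi(x),x-x_*\rangle .$$
Averaging points equidistant from $x_*$ does not increase the distance. This proves (ii).

We have $\langle z,x\rangle=\|z\|^2$, $\langle z,e_0\rangle\le0$ and $\langle z,y\rangle\ge0$. Hence $\langle\nabla\psi+\nabla\chi,z\rangle\ge0$. By (12), a child $x_+$ of $x$ satisfies
$$\|x_+\|^2\ge\|x\|^2-a(2-a)\|z\|^2-2\langle\nabla\psi(x),x\rangle+1-2\delta .$$
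By (13), $\|z\|^2=\zeta_n^2U_n+\phi_n^2/B_n^2\le(1+\delta)\zeta_n^2U_n$. With (6), this gives
$$a(2-a)\|z\|^2\le(1+\delta)\beta K\lambda_n^2U_n .$$
A synchronization at age $n$ lowers the squared norm by exactly $\beta U_n$. Over a round of length $n$, these two losses total at most
$$\frac{1+\delta}{1-2\delta}\,\beta G(n)\le\beta G(n)+4\delta n .$$
Summing over the rounds proves (iii). ∎

## D Proof of Theorem 1

Let $N$ be the length of a round of $\mathcal R_H$, so that $\mathbb EN=j+1/p$. This equals $H$ when $H\le K+1$. Otherwise $1/p=H-r$, and so $H\le\mathbb EN<H+1$.

Let $A_t$ be the counter at time $t$. It has the stationary law $\Pr(A_t=n)=\Pr(N>n)/\mathbb EN$. Each step thus ends in a synchronization with probability $1/\mathbb EN\le1/H$.

Put
$$c_n=\frac K{r+(j-n)_+}\le1,\qquad c_n'=\frac{Kc_n}{K+c_n}=\frac K{r+1+(j-n)_+}.$$
The choice of $p$ gives
$$\big(1-p\,\mathbf 1\{n\ge j\}\big)(1-c'_{n+1})=1-c_n. \tag{19}$$
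Moreover,
$$\mathbb Ec_{A_t}=\frac1{\mathbb EN}\Big(\sum_{i=1}^j\frac K{r+i}+r+1-K\Big)\ge\pi_H^- .$$
For $H\le K+1$ this is an equality. For $H>K+1$, use $\sum_{i=1}^j\frac1{r+i}\ge\log2-\frac1{2r+1}$ and $r+\frac12\ge\sqrt{HK}$. They show that the bracket is at least $H\,\Pi(H/K)$.

Let $\mathcal G_t$ be generated by the whole counter sequence and by the samples used before the current round. Given $\mathcal G_t$, the points $x_t^m$ are i.i.d. Write $\check x_t=\mathbb E[x_t^1\mid\mathcal G_t]$ and
$$\Psi_t=\mathbb E\big[\|\hat x_t-x_*\|^2+(1-c'_{A_t})V_t\big].$$
A synchronization keeps $\hat x$ and sets $V$ to zero. The coin is independent of the samples and of the past. So (19) gives
$$\Psi_{t+1}=\mathbb E\big[\|\hat x_{t+1}-x_*\|^2+(1-c_{A_t})V_+\big],$$
where $V_+$ is the disagreement just before the coin is flipped. Applying Lemma 1 conditionally on $\mathcal G_t$ yields
$$\Psi_{t+1}\le q^2\Psi_t+\gamma^2\sigma^2[\mathbb Ec_{A_t}]-2\gamma q\,\mathbb Ef_\mu(\check x_t). \tag{20}$$
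Iterating (20) proves (4).

With $\mu=0$, summing (20) and using convexity gives
$$\mathbb Ef\Big(\frac1T\sum_{t<T}\check x_t\Big)-f(x_*)\le\mathcal B:=\frac{D^2}{2\gamma T}+\frac{\gamma\sigma^2[\pi_H^-]}2 .$$
It remains to control $\Delta_t=\hat x_t-\check x_t$. A gradient step is nonexpansive, so it does not increase variance. Hence $\mathbb E[\|\Delta_t\|^2\mid\mathcal G_t]\le A_t\gamma^2\sigma^2/M$, which is essentially Lemma 1 of [5].

Given the counter sequence, vectors $\Delta_t$ from different rounds are uncorrelated, and $\Delta_t=0$ at the start of a round. Thus
$$\mathbb E\Big\|\sum_{t<T}\Delta_t\Big\|^2\le\frac{2\gamma^2\sigma^2}M\sum_{t<T}\mathbb EA_t^2\le\frac{8TH^2\gamma^2\sigma^2}M .$$
The last step uses the geometric tail of the counter, which gives $(\mathbb EA_t^2)^{1/2}\le j+\sqrt2/p\le\sqrt2\,\mathbb EN\le2H$.

The function $\sqrt{f-f(x_*)}$ is $\sqrt{L/2}$-Lipschitz, and $\mathcal B\ge\gamma\sigma^2/(2M)$. Minkowski's inequality now gives (3).

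For synchronization at times $H,2H,\dots$, the average of $c_{A_t}$ over a round is $\pi_H^-$, so (3) is unchanged. For (4), both $c_{A_t}$ and the weight $q^{2(T-1-t)}$ increase within a round. Chebyshev's sum inequality therefore lets us replace $c_{A_t}$ by its average. ∎

## E Proof of Theorem 2

Take the profile of Lemma 2 and let $\Delta=G(H)-G(H-1)\in[0,G(H)/H]$. By concavity, $G(n)\le G(H)-H\Delta+n\Delta$ for all $n$. A run with $C$ synchronizations has at most $C+1$ rounds. So every rule of average period $H$ satisfies $\mathbb E\sum_iG(N_i)\le TG(H)/H+G(H)$. In particular, with $\pi=\pi_H^+$,
$$\mathbb E\sum_iG(N_i)\le\pi T+2S. \tag{21}$$

The rest of the proof uses only that the profile is $S$-admissible and that (21) holds with some $\pi\le1$. Put $\Lambda=2\delta^{-8}$, with $\delta$ chosen at the end. Constants in $O(\cdot)$ are absolute.

Given $F$ from Lemma 3, set $f(x)=\gamma\sigma^2F(x/(\gamma\sigma))$ and scale the noise by $\sigma$. Then $f$ is $L$-smooth, and its iterates are $\gamma\sigma$ times those of Lemma 3. We work in the units of that lemma, where $D$ stands for $D/(\gamma\sigma)$, and on its good event. Let $Z=D^2+T$.

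**(a)** Here $\nu T\ge\delta^{-7}$. Take $R=\delta^2\sqrt Z$, which meets the condition of Lemma 3. Let $\psi$ be the Huber function of $\varrho=\|x-x_*\|$ with curvature $\nu$ and slope $\ell=2\sqrt Z/(\delta T)$. Then
$$\|\nabla\psi\|=\min\{\nu\varrho,\ell\},\qquad\psi\ge\ell\varrho-\frac{\ell^2}{2\nu}.$$

When $\varrho\ge\delta\sqrt Z$, we have $\min\{\nu\varrho^2,\ell\varrho\}\ge2Z/T$. By (ii), $\varrho^2$ then falls by at least $Z/T$ in one step. Since it starts at $D^2<Z$, it drops below $\delta^2Z$ before time $T$, and afterwards it never exceeds $\delta^2Z+1$. Thus $\|x_T^m\|^2=O(\delta)Z$.

By (i), $\langle\nabla\psi(x_t^m),x_t^m\rangle\le(1+\delta)\ell\,b(t)$. Also
$$2TF(\bar x_T)\ge2\ell\sum_{t<T}b(t)-2T\ell R-\frac{T\ell^2}\nu\ge2\ell\sum_{t<T}b(t)-5\delta Z .$$
By (iii), the quantity $X=2TF(\bar x_T)$ therefore satisfies
$$X\ge(1-O(\delta))Z-\beta\sum_iG(N_i). \tag{22}$$

**(b)** Take $D=0$, $R^2=1/(\delta^3\nu)$ and $\psi=\frac{\gamma\mu}2\|x-x_*\|^2$, which makes $f$ $\mu$-strongly convex. The hypotheses give $\gamma\mu\le\nu$ and $\gamma\mu R^2\le\delta^2$.

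By (ii), $\gamma\mu\|x_t^m-x_*\|^2\le1$ for all $t$, so $\|x_T^m\|^2=O(\delta)T$. By (i),
$$\langle\nabla\psi(x_t^m),x_t^m\rangle\le\gamma\mu(1+\delta)^2b(t)^2\le\gamma\mu\big(b(t)-R\big)^2+O(\delta)\le\gamma\mu\|\hat x_t-x_*\|^2+O(\delta).$$
So (iii) gives (22) with $X=2\gamma\mu\sum_{t<T}\|\hat x_t-x_*\|^2$.

**Conclusion.** In both cases $X\ge0$ and $G\ge0$ also hold off the good event, and $S\le\delta T$. By (21) and (22),
$$\mathbb EX\ge Z-\beta\pi T-O(\delta)Z .$$
Since $Z-\beta\pi T\ge Z/M$, choosing $\delta$ to be a small absolute multiple of $\varepsilon/M$ gives $\mathbb EX\ge(1-\varepsilon)(Z-\beta\pi T)$. Undoing the scaling proves both claims. ∎

## F Proof of Theorem 3

A periodic rule has at most two incomplete rounds. Since $S\ge H$, it satisfies (21) with $\pi=G(H)/H$ for every $S$-admissible profile. By Section E, it suffices to find admissible profiles with small $G(H)$.

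Suppose that $v_n\le\frac43J(w_n)$ and $0\le w_n-w_{n+1}\le\frac12$. Since $0\le J'\le\frac12$ on $[1,\infty)$,
$$v_{n+1}\le\tfrac43J(w_n)-\tfrac13\le\tfrac43J(w_{n+1}). \tag{23}$$
So (8) persists with $h_n=\frac12$ as long as the profile decreases by at most $\frac12$ per step.

**The logarithmic bound.** By (23), the profile $w_n=K+1+\frac12(H-n)_+$ is admissible. For it,
$$G(H)\le\frac43J(K+1)+\frac{4K}3\sum_{n<H}\frac1{2w_n-1}\le K\Big(\frac23+\frac43\log\big(1+\tfrac u2\big)+o(1)\Big).$$

**The strict inequality.** Divide $n$, $w_n$ and $v_n$ by $K$, and suppose the rescaled profiles converge uniformly to a continuous $w\ge1$. The recursion for $v_n$ is then a convergent Euler scheme for
$$\dot v=1-2v/w,\quad v(0)=0,\qquad\text{and}\qquad \frac{G(H)}K\to v(u)+\int_0^u\frac v{w^2}\,dt .$$

For the profile of Lemma 2, $w=2\sqrt u-t$ and $v=w-w^2/(2\sqrt u)$ on $[0,\sqrt u]$. On $[\sqrt u,u]$ we have $w=\sqrt u$ and $v=\sqrt u/2$. The limit is therefore $\sqrt u-1+\log2=u\,\Pi(u)$.

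Choose $s<1$ close enough to $1$ that $s\sqrt u>1$ and $2(1-s)\sqrt u<u-\sqrt u$. Modify the profile so that it decreases by $\frac12$ in each of the last $\lfloor2(1-s)\sqrt u\,K\rfloor$ steps before $H$, and is constant afterwards. By Lemma 2 and (23), it is admissible for large $K$.

On the modified interval, write $w=y\sqrt u$, where $y$ runs from $1$ to $s$. The solution there is $v=\sqrt u\,(\frac23y-\frac16y^4)$. The limit of $G(H)/K$ thus changes by
$$Q(s)=\sqrt u\Big(\frac{2s}3-\frac{s^4}6-\frac12\Big)+\int_s^1\Big(\frac4{3y}-\frac{y^2}3-1\Big)dy .$$
We have $Q(1)=Q'(1)=0$ and $Q''(1)=2-2\sqrt u<0$. So $Q(s)<0$ for $s$ slightly below $1$.

Let $\pi_{\rm per}(u)$ be the smaller of the two limiting bounds on $G(H)/H$. ∎

## G Proof of Corollary 1

Write $\gamma=sD\sqrt M/(\sigma\sqrt T)$. For fixed $s$ and $H\sim T/C_T$, both $H$ and $K$ are of order $\sqrt T$, and $H/K\to\beta s/(2\omega M)$. The prefactor in (3) tends to $1$. Theorem 1 with $H=\lceil T/C_T\rceil$ gives the upper bound in (5).

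For the lower bound, take $H=\lfloor T/C_T\rfloor$ and any sequence of stepsizes. Pass to a subsequence with $s_T\to s\in[0,\infty]$.

If $s>0$, then $S=O(\sqrt T)$, so Theorem 2(a) applies for every $\varepsilon$ once $T$ is large. For finite $s$ it gives the expression in (5). For $s=\infty$ it shows that the normalized error is at least $(1-\varepsilon)s_T/2\to\infty$.

If $s=0$, use exact gradients of $f(x)=\mu'x^2/2$, with $\mu'=\min\{L,1/(2\gamma T)\}$ and $x_0=D$. All iterates are at least $D/2$, so the error is at least $\mu'D^2/8$. Again the normalized error tends to infinity.

The same argument with $H=1$ gives the limit $\min_s(\frac1{2s}+\frac s2)=1$ for unlimited communication. The expansion for large $\omega$ follows from $\Pi(u)=1-u/2+O(u^2)$. ∎
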